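# BATCHED CASCADING BANDITS WITH CORRELATED CLICKS: THE COST OF MATCHING THE GREEDY LIST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A batched cascading bandit recommends $K$ of $L$ items for $T$ rounds and learns from its feedback in $M$ batches. Existing guarantees assume independent attractions, while experiments use correlated users and measure regret against the greedy list. We study this second setting, for arbitrary populations in which each greedy step wins by a gap $\Delta$. For fixed $K,M\ge2$, small fixed $\Delta$ and large $L$, the minimax regret is $\min\{T,L^{\lceil K/(M-1)\rceil}\}$ up to a factor $\mathcal O(\log T)$. For long lists, take $M=\lceil\alpha K\rceil$, $\Delta=K^{-3}$, $T=\lceil L^\tau\rceil$ and $L$ at least a large power of $K$. When $1<\tau<2$, the minimax regret per round converges to exactly $(1-\alpha)_+/e$. For every non-integer $\tau>1$, it vanishes if and only if $\alpha\ge1/\lfloor\tau\rfloor$. Finally, let $\Delta$ be unknown, $K\ge3$ and $\tau>1$, and let $\Lambda$ lie between a large power of $K\log T$ and a small power of $L$. Then regret $\Lambda L/\Delta^2$ takes $\Theta(K\log T/\log\Lambda)$ batches on a static grid, but only $\Theta(K+\log T/\log\Lambda)$ on an adaptive grid.

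## 1 INTRODUCTION

In a cascading bandit (Kveton et al., 2015), a learner displays an ordered list and sees which item, if any, is the first to attract the user. Anonymous (2027) introduced the batched version, in which feedback arrives only at a few update times. When items attract independently, their algorithm BC-SAR has logarithmic regret with $\mathcal O(\log T)$ prescribed batches, whatever the list length.

Real users do not judge items independently. The same paper therefore also samples whole user profiles from MovieLens and, following Zong et al. (2016), measures regret against the greedy maximum-coverage list. Its results suggest that batching remains effective under correlation, but its theorems do not cover this case. We ask how many updates are needed to earn as many clicks as the greedy list when correlations are arbitrary.

Greedy selection has $K$ sequential steps, but the learner need not imitate them, since any list of equal value will do. Moreover, logarithmically many parallel rounds nearly recover the $1-1/e$ worst-case guarantee of greedy (Balkanski et al., 2019; Fahrbach et al., 2019). One might therefore expect the required number of batches to grow slowly with $K$.

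We show that, for large catalogues and polynomial horizons, it grows linearly. With a horizon between $L$ and $L^2$, each missing batch costs asymptotically $1/(eK)$ clicks per round. In every population used for our lower bounds, the greedy list is the unique optimal set, so those bounds also hold for ordinary regret.

Table 1 summarizes the results. The *long-list regime* means $K\to\infty$, $M=\lceil\alpha K\rceil$, $T=\lceil L^\tau\rceil$, greedy gap at least $K^{-3}$, and $L$ at least a large power of $K$.

**Table 1: Minimax regret against the greedy list under correlated clicks.**

| Regime | Policies | Regret |
|---|---|---|
| Fixed $K,M\ge2$, small fixed gap, large $L$ | All | $\min\{T,L^{\lceil K/(M-1)\rceil}\}$, up to $\mathcal O(\log T)$ |
| Long lists, $1<\tau<2$ | All | $((1-\alpha)_+/e+o(1))T$ |
| Long lists, non-integer $\tau>1$ | All | $o(T)$ exactly when $\alpha\ge1/\lfloor\tau\rfloor$ |

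Our contributions are the following.

- For static grids, we give Batched Cascade Lookahead Greedy (BC-LG), which attains the rates in Table 1. The matching lower bounds allow adaptive grids (Theorems 1 and 2).
- In the long-list regime with rational $\alpha$ and rational non-integer $\tau>1$, we show that the optimal regret per round of polynomial-time policies is $(1-\lfloor\tau\rfloor\alpha)_+/e$, unless $\mathsf{RP}=\mathsf{NP}$ (Theorem 3).
- For an unknown gap, we give Batched Cascade Adaptive Greedy (BC-AG). For large catalogues and polynomial horizons, the batch costs of the list length and of the unknown gap add on adaptive grids and multiply on static grids (Theorems 4 and 5).

## 2 RELATED WORK

Cascading bandits with independent attractions have near-tight sequential guarantees (Kveton et al., 2015; Vial et al., 2022). For arbitrary users, Radlinski et al. (2008) and Streeter & Golovin (2008) compete with a $1-1/e$ fraction of the optimum. The Ranked Explore and Commit algorithm of Radlinski et al. fixes one position per phase, and is essentially BC-LG with lookahead one. Lin et al. (2015) obtain logarithmic regret against the greedy solution from prefix feedback. Tajdini et al. (2024) study a noise-robust greedy benchmark under full-bandit feedback, with a lower bound that rewards a hidden chain of prefixes. These works do not give lower bounds on the number of updates.

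For ordinary batched bandits, static and adaptive grids have the same regret rates up to logarithmic factors and powers of $M$ (Perchet et al., 2016; Gao et al., 2019). For parallel submodular maximization, Balkanski & Singer (2018) and Li et al. (2020) prove round lower bounds for approximating the optimum of a general submodular function. Our benchmark is the value that greedy attains on the given instance, and our hard objectives must be click probabilities of actual populations.

Several ingredients are borrowed. Revealing a hidden chain round by round is the approach of Nemirovski (1994) and of the two submodular lower bounds just cited. Hiding a set behind limited independence appears in Linial & Nisan (1990) and Han et al. (2021). Our completion routine adapts the sample-and-prune method of Kumar et al. (2013). The new element is a population in which a small share of users encodes a chain of linear length, and a constant share of clicks depends on reaching its end.

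## 3 PRELIMINARIES

### 3.1 PROBLEM SETUP

Let $2\le K<L$ and $T\ge2$. A *population* $\nu$ is any distribution over subsets $W\subseteq[L]$, where $W$ is the set of items that attract a user. In round $t$, the learner displays a list $A_t$ of $K$ distinct items, with underlying set $S_t$. An independent user $W_t\sim\nu$ arrives. The learner's feedback is the first position $Y_t$ holding an item of $W_t$, with $Y_t=\infty$ if there is none.

The click probability $f(S):=\nu(W\cap S\ne\varnothing)$ is monotone and submodular. Write $S+i:=S\cup\{i\}$ and $f(i\mid S):=f(S+i)-f(S)$. The feedback law is determined by the prefixes of the list:
$$\mathbb P(Y_t\le j\mid A_t)=f(\{A_t(1),\dots,A_t(j)\}).\tag{1}$$

Endpoints $0=t_0<t_1<\dots<t_M=T$ divide the horizon into batches. Lists in batch $m$ depend only on the policy's random seed and the feedback through $t_{m-1}$. On a *static grid* the endpoints are deterministic. On an *adaptive grid*, $t_m$ is chosen at time $t_{m-1}$. There are no free initial observations.

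The greedy list starts from $G_0=\varnothing$ and sets $G_j=G_{j-1}+g_j$, where $g_j$ maximizes $f(\cdot\mid G_{j-1})$. The regret is
$$\mathrm{Reg}(T):=\sum_{t=1}^T\big(f(G_K)-f(S_t)\big).$$

### 3.2 ASSUMPTIONS

We assume only that the *greedy gap*
$$\Delta(\nu):=\min_{j\le K}\ \min_{i\notin G_j}\big(f(G_j)-f(G_{j-1}+i)\big)$$
is positive. Successive greedy increments fall by at least $\Delta(\nu)$, and the last is at least $\Delta(\nu)$. Hence $\Delta(\nu)\le2/(K(K+1))$ for every population.

For given $L,K,M,T$ and $\Delta>0$, define the minimax regret
$$\mathfrak R:=\inf_\pi\ \sup_{\nu:\,\Delta(\nu)\ge\Delta}\mathbb E[\mathrm{Reg}(T)],$$
where $\pi$ ranges over randomized policies with at most $M$ adaptive batches.

## 4 BC-LG FOR STATIC GRIDS

To *probe* a family of sets, the learner uses one batch to display each set $h$ times as a prefix, padded arbitrarily to length $K$. The estimate $\widehat f(S)$ is the fraction of those displays with a click inside the prefix. Set $\widehat f(i\mid S):=\widehat f(S+i)-\widehat f(S)$ and
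$$\beta:=\log(2T^2),\qquad \mathrm{rad}(h):=\sqrt{\beta/(2h)},\qquad h_\Delta:=\lceil9\beta/\Delta^2\rceil.$$

The routine LOOKAHEAD$(P,b,h)$ extends a set $P$ using one batch. With $b'=\min\{b,K-|P|\}$, it probes every $P\cup J$ with $J\subseteq[L]\setminus P$ and $1\le|J|\le b'$. There are at most $L^b$ such sets. Then, up to $b'$ times, it adds to $P$ an item $i\notin P$ that satisfies
$$\widehat f(P+i)>\widehat f(P+i')+2\,\mathrm{rad}(h)\quad\text{for all other }i'\notin P,$$
if such an item exists.

BC-LG follows the greedy list while its budget lasts. It then fills the remaining positions with nearly greedy choices, many of which can be made in one batch. Unused rounds display arbitrary lists, and the grid is truncated at $T$.

**Algorithm 1: BC-LG**

*Input:* gap $\Delta$, lookahead $b$, budgets $M_1,M_2$, integer $r\ge2$.

1. Set $P\leftarrow\varnothing$. Run LOOKAHEAD$(P,b,h_\Delta)$ in each of $M_1$ batches of length $L^bh_\Delta$.
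2. Run COMPLETE for at most $M_2$ batches of length $2Lh_\Delta$.
3. Fill $P$ arbitrarily to size $K$ and display it throughout the last batch.

**Algorithm 2: COMPLETE**

Set $\theta\leftarrow1$ and $\mathcal A\leftarrow[L]$. All probes use $h=h_\Delta$. While $|P|<K$ and $\theta\ge2\Delta$:

1. Probe $P$ and every $P+i$. Set $\mathcal A\leftarrow\{i\in\mathcal A\setminus P:\widehat f(i\mid P)\ge\theta\}$.
2. If $\mathcal A=\varnothing$, set $\theta\leftarrow(1-1/r)\theta$ and $\mathcal A\leftarrow[L]$, and begin the next iteration.
3. Form $X$ from $\lfloor L^{1/r}\rfloor$ independent uniform draws from $\mathcal A$. With $r'=\min\{r,K-|P|\}$, probe every $P\cup J$ with $J\subseteq X$ and $|J|\le r'$.
4. Up to $r'$ times, add to $P$ an item $i\in X\setminus P$ with $\widehat f(i\mid P)\ge\theta-2\Delta$, if one exists.

### 4.1 REGRET ANALYSIS OF BC-LG

**Theorem 1 (Fixed list length).** *Fix $K,M\ge2$, let $b=\lceil K/(M-1)\rceil$, and fix $0<\Delta\le2^{-b}/(4bK^2)$. There are positive constants $c,C,L_0$, depending only on $K$ and $\Delta$, such that for all $L\ge L_0$ and $T\ge2$,*
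$$c\min\{T,L^b\}\le\mathfrak R\le C\min\{T,L^b\log T\}.$$
*BC-LG attains the upper bound.*

*Proof sketch.* One batch with lookahead $b$ certifies $b$ greedy steps. For the lower bound, each greedy item is distinguishable from decoys only when its $b-1$ predecessors are displayed with it. With far fewer than $L^b$ rounds, each batch advances at most $b-1$ steps along this chain. The full proof is in Appendix A.4. □

For $K=4$, the exponents of $L$ at $M=2,3,4,5$ are $4,2,2,1$. Under independence the exponent is already $1$ at $M=2$, because one batch of singleton estimates identifies the greedy set.

To state the next result, fix $\alpha>0$ and a non-integer $\tau>1$, and put $d=\lfloor\tau\rfloor$. The *long-list regime* is
$$K\to\infty,\quad L\ge K^{C_\tau},\quad T=\lceil L^\tau\rceil,\quad M=\lceil\alpha K\rceil,\quad\Delta=K^{-3},\tag{2}$$
where $C_\tau:=\max\{8/(\tau-d),\,(2d+4)/(d+1-\tau)\}$. Let $\ell$ be the smallest odd integer with $\ell\ge d$, and define
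$$c_d:=\frac1e-\sum_{i=0}^{\ell}\frac{(-1)^i}{i!}>0.$$

**Theorem 2 (Long lists).** *In regime (2),*
$$c_d(1-d\alpha)_+\le\liminf\frac{\mathfrak R}{T}\le\limsup\frac{\mathfrak R}{T}\le\frac{(1-d\alpha)_+}{e}.$$
*Since $c_1=1/e$, for $1<\tau<2$ we have*
$$\frac{\mathfrak R}{T}\longrightarrow\frac{(1-\alpha)_+}{e}.$$
*For every $\zeta>0$, BC-LG with a suitable constant $r$ comes within $\zeta$ of the upper bound, in time polynomial in $L$.*

*Proof sketch.* Suppose $d\alpha<1$. BC-LG finds about $d\alpha K$ greedy items. The remaining greedy items are worth at most about $1-d\alpha$, and COMPLETE recovers nearly a $1-1/e$ share of their value. For the lower bound, we place a block of complementary items just beyond the part of the chain that the learner can reach. Any $d$ of these items look independent, so the block cannot be found directly. The full proof is in Appendix A.5. □

**Remark 1 (Noise is not the obstacle).** *The lower bound of Theorem 2 also holds for the expected shortfall $f(G_K)-f(S)$ of a $K$-set $S$ computed from $T$ exact value queries, made in $M-1$ parallel rounds on sets of size at most $K$.*

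For efficient policies, the constant is $1/e$ at longer horizons too.

**Theorem 3 (Polynomial-time policies).** *Let $\alpha$ and $\tau$ in (2) be rational, with $d\alpha<1$, and let $\zeta>0$. Suppose a policy runs in time polynomial in $L$ and uses at most $M$ adaptive batches. Suppose also that*
$$\mathbb E[\mathrm{Reg}(T)]\le\Big(\frac{1-d\alpha}{e}-\zeta\Big)T$$
*for all sufficiently large $K$, all $L\ge K^{C_\tau}$ and all populations with gap at least $K^{-3}$. Then $\mathsf{RP}=\mathsf{NP}$.*

*Proof sketch.* We replace the block by a hard maximum-coverage instance whose solution is encoded at the end of the chain. The learner cannot reach that end, so its run can be simulated without knowing the solution. The full proof is in Appendix A.6. □

## 5 BC-AG FOR ADAPTIVE GRIDS

When the gap is unknown, the learner must also find the right sample size. BC-AG increases it only after a failed certification.

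**Algorithm 3: BC-AG**

*Input:* integer growth factor $a\ge2$. Set $P\leftarrow\varnothing$ and $h\leftarrow1$.

1. While $|P|<K$, run LOOKAHEAD$(P,1,h)$ in a batch of length $Lh$. If no item is added, set $h\leftarrow ah$.
2. Display $P$ in all remaining rounds.

The *static variant* schedules $K$ batches of length $Lh$ for each of $h=1,a,a^2,\dots$. It runs LOOKAHEAD$(P,1,h)$ in each batch until $|P|=K$, and displays $P$ afterwards.

### 5.1 REGRET AND BATCH ANALYSIS OF BC-AG

**Theorem 4 (Unknown gap).** *For every population with positive gap, BC-AG and its static variant satisfy*
$$\mathbb E[\mathrm{Reg}(T)]\le\frac{21aK\beta L}{\Delta(\nu)^2}.$$
*They use at most $K+\lceil\log_aT\rceil+1$ and $K(\lceil\log_aT\rceil+1)$ batches, respectively.*

The proof is in Appendix A.7.

### 5.2 PROBLEM-CLASS BATCH-COUNT LOWER BOUND

Call a policy *$\Lambda$-competitive* if $\mathbb E[\mathrm{Reg}(T)]\le\Lambda L/\Delta(\nu)^2$ for every population with positive gap.

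**Theorem 5 (Static versus adaptive grids).** *For every $\tau>1$ there is a constant $C$ with the following property. Let $K\ge3$, $T=\lceil L^\tau\rceil$, and let $\Lambda$ be an integer with $(K\log T)^C\le\Lambda\le L^{1/C}$. The least batch budget of a $\Lambda$-competitive policy is*
$$\Theta\Big(K\,\frac{\log T}{\log\Lambda}\Big)\ \text{ on static grids},\qquad\Theta\Big(K+\frac{\log T}{\log\Lambda}\Big)\ \text{ on adaptive grids}.$$
*The implied constants depend only on $\tau$.*

*Proof sketch.* Weakening the chain hides it until a chosen time, while the loss per round stays constant. A static grid must therefore reserve $\Omega(K)$ updates at every time scale. An adaptive grid needs about one update per scale to detect the chain, and $\Omega(K)$ updates to follow it. The full proof is in Appendix A.8. □

## 6 CONCLUSION

Under correlated clicks, with a large catalogue and a polynomial horizon, matching the greedy list takes a number of batches linear in $K$. For subquadratic horizons we determined the exact asymptotic loss from using fewer. We also showed that adaptive grids can save an unbounded factor in updates when the gap is unknown. For $d\ge2$ and unlimited computation, the constant in Theorem 2 is located only between $c_d$ and $1/e$. That constant and the behavior at integer $\tau$ remain open.

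## REFERENCES

Anonymous. Batched cascading bandits. Submission to ICLR, 2027.

E. Balkanski and Y. Singer. The adaptive complexity of maximizing a submodular function. *STOC*, 2018.

E. Balkanski, A. Rubinstein, and Y. Singer. An exponential speedup in parallel running time for submodular maximization without loss in approximation. *SODA*, 2019.

T. Ezra, M. Feldman, and M. Schlesinger. On the (in)approximability of combinatorial contracts. *ITCS*, 2024. arXiv:2311.18425.

M. Fahrbach, V. Mirrokni, and M. Zadimoghaddam. Submodular maximization with nearly optimal approximation, adaptivity and query complexity. *SODA*, 2019.

U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4), 1998.

Z. Gao, Y. Han, Z. Ren, and Z. Zhou. Batched multi-armed bandits problem. *NeurIPS*, 2019.

Y. Han, Y. Wang, and X. Chen. Adversarial combinatorial bandits with general non-linear reward functions. *ICML*, 2021.

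R. Kumar, B. Moseley, S. Vassilvitskii, and A. Vattani. Fast greedy algorithms in MapReduce and streaming. *SPAA*, 2013.

B. Kveton, C. Szepesvári, Z. Wen, and A. Ashkan. Cascading bandits: Learning to rank in the cascade model. *ICML*, 2015.

W. Li, P. Liu, and J. Vondrák. A polynomial lower bound on adaptive complexity of submodular maximization. *STOC*, 2020.

T. Lin, J. Li, and W. Chen. Stochastic online greedy learning with semi-bandit feedbacks. *NeurIPS*, 2015.

N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 10(4), 1990.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10(4), 1994.

V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 44(2), 2016.

F. Radlinski, R. Kleinberg, and T. Joachims. Learning diverse rankings with multi-armed bandits. *ICML*, 2008.

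M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. *NeurIPS*, 2008.

A. Tajdini, L. Jain, and K. Jamieson. Nearly minimax optimal submodular maximization with bandit feedback. *NeurIPS*, 2024.

D. Vial, S. Sanghavi, S. Shakkottai, and R. Srikant. Minimax regret for cascading bandits. *NeurIPS*, 2022.

S. Zong, H. Ni, K. Sung, N. R. Ke, Z. Wen, and B. Kveton. Cascading bandits for large-scale recommendation problems. *UAI*, 2016.

## A TECHNICAL ANALYSIS

Appendix A.1 analyzes the two subroutines. Appendices A.2 and A.3 build the hard populations and bound what a batched policy learns about them. The remaining subsections prove the theorems in order.

### A.1 LOOKAHEAD AND COMPLETION

Let $\mathcal E$ be the event that every completed estimate based on $h$ displays has error at most $\mathrm{rad}(h)$.

**Lemma 1 (Lookahead).** *We have $\mathbb P(\mathcal E^c)\le1/T$. On $\mathcal E$, LOOKAHEAD$(G_j,b,h)$ returns a greedy prefix. If also $h\ge h_\Delta$ and $\Delta\le\Delta(\nu)$, it returns $G_{\min\{K,j+b\}}$.*

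*Proof.* By (1), given the earlier batches, each estimate averages $h$ independent Bernoulli variables of mean $f(S)$. Hoeffding's inequality bounds its failure probability by $T^{-2}$, and there are at most $T$ estimates.

On $\mathcal E$, an item that leads by more than $2\,\mathrm{rad}(h)$ has the largest true marginal. If $h\ge h_\Delta$, then $4\,\mathrm{rad}(h)<\Delta$. The next greedy item then leads by at least $\Delta-2\,\mathrm{rad}(h)>2\,\mathrm{rad}(h)$. □

**Lemma 2 (Completion).** *Fix $r\ge2$, and let $K\to\infty$ with $\Delta=K^{-3}$. Start COMPLETE from $G_j$. On $\mathcal E$, outside an event of probability $o(1)$, it stops within $3K/r$ batches. After arbitrary filling to size $K$, its output satisfies*
$$f(G_K)-f(P)\le e^{-1+1/r}(1-j/K)+4K^{-2}.$$

*Proof.* Assume $j<K$. Each probe involves at most $L+1$ sets, so it fits in its batch. On $\mathcal E$, every estimated marginal has error less than $\Delta$.

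*Batch count.* Condition on $P,\mathcal A,\theta$ at the start of step 3. For $J\subseteq[L]$ with $|J|<r$, let
$$\mathcal A_J:=\{i\in\mathcal A:f(i\mid P\cup J)\ge\theta-\Delta\}.$$
The probability that $X$ misses some $\mathcal A_J$ larger than $L^{-1/(2r)}|\mathcal A|$ is at most $L^r\exp(-\lfloor L^{1/r}\rfloor L^{-1/(2r)})$. Since $L>K$, the sum of these bounds over the first $K$ iterations is $o(1)$. Exclude these events.

Suppose step 4 adds a set $J$ of fewer than $r$ items without filling the list. Items of $J$ now have marginal zero, and all other items of $X$ have true marginal below $\theta-\Delta$. Thus $X$ misses $\mathcal A_J$. The next filter retains only items of $\mathcal A_J$, so it multiplies $|\mathcal A|$ by at most $L^{-1/(2r)}$. After $2r+1$ such iterations at one threshold, $\mathcal A$ is empty.

There are at most $1+3r\log K$ thresholds, and at most $K/r$ iterations add $r$ items. The number of iterations is therefore at most
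$$K/r+1+(2r+2)(1+3r\log K).$$
For large $K$ this is below $K$. Each iteration uses at most two batches, giving at most $3K/r$ in total.

*Value.* A discarded item has true marginal at most $\theta+\Delta$, and submodularity preserves this bound as $P$ grows. The threshold falls only after all items have been discarded. Hence at all times
$$\max_i f(i\mid P)\le\frac{\theta}{1-1/r}+\Delta.$$
Every added item has true marginal at least $\theta-3\Delta$. This includes the arbitrary fillers, for which $\theta<2\Delta$. So each addition gains at least $(1-1/r)\max_if(i\mid P)-4\Delta$.

Let $k=K-j$ and $D=f(G_K)-f(P)$. Since $|G_K\setminus P|\le k$, submodularity gives $\max_if(i\mid P)\ge D/k$. Each of the $k$ additions therefore replaces $D$ by at most $(1-(1-1/r)/k)D+4\Delta$. Greedy increments are nonincreasing, so initially $0\le D\le1-j/K$. Iterating proves the claim. □

### A.2 HARD POPULATIONS

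Fix integers $d\ge0$ and $0\le R\le K$, and numbers $\varepsilon,\gamma\in(0,1]$. Put
$$k:=K-R,\qquad\sigma:=\frac{\varepsilon}{2K^2},\qquad\eta:=\frac{\sigma}{d+2},\qquad\Delta_0:=\frac{\gamma\eta}{2^{d+1}}.$$
Take disjoint pools $V_1,\dots,V_K\subseteq[L]$ of size $\lfloor L/K\rfloor$. Each pool contains one *secret* $s_j\in V_j$. The last $k$ pools form the *block*, which is absent if $k=0$. The population $\nu_s$ mixes four kinds of users.

1. **Ordering users.** For each $j\in[K]$, with weight $\sigma(2K-j)$, the user likes exactly $V_j$.

2. **Link users.** For $j\in[K]$, let $I_j=\{\max(1,j-d),\dots,j\}$, $U_j=\bigcup_{i\in I_j}V_i$ and $B_j=\{s_i:i\in I_j\}$. Link $j$ has weight $\eta$. Its user likes $W\subseteq U_j$ with probability $2^{-|U_j|}(1-\gamma(-1)^{|W\cap B_j|})$. Summing over $W\subseteq U_j\setminus S$ shows that this user clicks on $S$ with probability
$$1-2^{-|S\cap U_j|}\big(1-\gamma\mathbf 1\{B_j\subseteq S\}\big).\tag{3}$$

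3. **Background users.** With weight $\eta$, the user likes each item independently with probability $1/K$. These users give every feedback outcome probability at least $\eta/(4K)$.

4. **Main users.** These have the remaining weight $\omega$. A main user likes exactly $V_j$ with probability $1/K$ for each $j\le R$, and is a *block user* with probability $k/K$.

The first three kinds have total weight
$$\sigma\big(2K^2-K(K+1)/2\big)+(K+1)\eta\le\varepsilon,$$
so $\omega\ge1-\varepsilon$. Let $\psi$ be the click function of a block user. We require two properties.

- **(B1)** Block users like only block items, and $\psi(\{i\})\le1/k$ for every $i$.
- **(B2)** For each $j\le k$, the set $\{s_{R+1},\dots,s_{R+j}\}$ maximizes $\psi$ among sets of size at most $j$.

The click function of a main user is
$$\Phi(S):=\frac1K\,\big|\{j\le R:S\cap V_j\ne\varnothing\}\big|+\frac kK\,\psi(S).$$
Property (B1) alone implies, for $|S|=K$,
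$$\Phi(S)\le\frac RK+\frac kK\max_{S'\subseteq S,\ |S'|\le k}\psi(S').\tag{4}$$
This is immediate if $S$ has at most $k$ block items. If it has $k+x$, it meets at most $R-x$ of the first $R$ pools, and deleting $x$ block items lowers $\psi$ by at most $x/k$.

**Lemma 3 (Greedy is optimal).** *Under (B1) and (B2), the greedy list of $\nu_s$ is $(s_1,\dots,s_K)$, and $\Delta(\nu_s)\ge\Delta_0$. Every $K$-set $S$ satisfies $\Phi(S)\le\Phi(G_K)$ and*
$$f(G_K)-f(S)\ge\omega\big(\Phi(G_K)-\Phi(S)\big)+\Delta_0\mathbf 1\{S\ne G_K\}.\tag{5}$$

*Proof.* Background users contribute equally to sets of equal size, so we ignore them. Suppose $G_{j-1}=\{s_1,\dots,s_{j-1}\}$, and compare $s_j$ with another new item $i$.

The item $s_j$ maximizes the marginal of $\Phi$. For $j\le R$ its marginal is $1/K$, which is maximal by (B1). For $j>R$ this follows from (B2).

If $i\notin V_j$, ordering users favor $s_j$ by at least $\sigma$. The item $i$ lies in at most $d+1$ of the sets $U_{j'}$, so it gains at most $(d+1)\eta$ from links. Thus $s_j$ leads by at least $\eta\ge\Delta_0$.

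If $i\in V_j$, ordering users and all links other than $j$ treat the two items equally. By (3), link $j$ favors $s_j$ by $\gamma\eta2^{-|I_j|}\ge\Delta_0$. This proves the claims about the greedy list and its gap.

Inequality (4) and (B2) give $\Phi(S)\le\Phi(G_K)$. If $S$ misses a pool, it loses at least $K\sigma$ on ordering users and gains at most $K\eta$ on links, a net loss of at least $\Delta_0$. Otherwise $S$ has one item per pool. By (3), no link then favors $S$, and each $j$ with $s_j\notin S$ costs at least $\Delta_0$. This proves (5). □

In particular, regret on these populations is nonnegative in every round.

**Lemma 4 (Hidden block).** *Let $d\ge1$, let $\ell$ be the smallest odd integer with $\ell\ge d$, and let $k>\ell$. Put*
$$q:=1-\frac1k,\qquad u_j:=\sum_{i=0}^{\ell}(-1)^i\binom ji k^{-i}.$$
*There is a block user satisfying (B1) and (B2) for which $\psi(S)=1-u_jq^x$ whenever $S$ contains $j$ block secrets and $x$ other block items. Moreover, $u_j=q^j$ for $j\le d$.*

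*Proof.* Let $Z$ be the set of block secrets. For $I\subseteq Z$ with $|I|\le\ell$, set
$$\mathbb P(W\cap Z=I):=k^{-|I|}\sum_{i=0}^{\ell-|I|}(-1)^i\binom{k-|I|}{i}k^{-i},$$
and give larger sets probability zero. Each sum is nonnegative, because its terms alternate in sign and are nonincreasing in size. Möbius inversion gives
$$\mathbb P(I\subseteq W)=k^{-|I|}\mathbf 1\{|I|\le\ell\}.$$
The case $I=\varnothing$ shows that the total mass is one. Every other block item attracts independently with probability $1/k$.

Property (B1) holds by construction. Inclusion–exclusion gives the formula for $\psi$, and the binomial theorem gives $u_j=q^j$ for $j\le\ell$. Since $\ell$ is odd, Pascal's identity yields
$$u_{j+1}=qu_j-\binom j\ell k^{-\ell-1}\le qu_j.$$
Hence $u_{j+x}\le u_jq^x$ whenever $j+x\le k$, which gives (B2). □

With the hidden block, (4) and (5) show that a list containing at most $d$ block secrets has regret at least
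$$\kappa:=(1-\varepsilon)\frac kK\,(q^k-u_k).\tag{6}$$
For fixed $d$, we have $q^k-u_k\to c_d$ as $k\to\infty$.

### A.3 INFORMATION AVAILABLE TO A BATCHED POLICY

Draw the secrets independently, each uniformly from a fixed subset of its pool with at least $n\ge K$ elements. Unless stated otherwise, this subset is the whole pool and $n=\lfloor L/K\rfloor$. The block may be absent, hidden as in Lemma 4, or *public*, meaning that its user law does not depend on $s$.

Define $\nu_s^{(p)}$ from $\nu_s$ by setting $\gamma=0$ in every link $j>p$. If the block is hidden, also replace its user by one who likes each block item independently with probability $1/k$. This population depends on $s$ only through the secrets of index at most $p$.

Fix a policy and integers $0\le t_*\le H\le T$. Let $N(t)$ count the batch endpoints $t_m$ with $t_*<t_m<t$. We compare two joint laws of the secrets, the seed and $Y_1,\dots,Y_H$. Under $\mathbb P$, users come from $\nu_s$. Under $\mathbb Q$, the user in round $t$ comes from $\nu_s^{(p(t))}$, where
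$$p(t):=\begin{cases}0,&t\le t_*,\\ d\,(N(t)+1),&t>t_*.\end{cases}$$
Let $\mathcal H_t$ consist of the seed and the feedback from batches completed before round $t$. It determines both $A_t$ and $N(t)$.

**Lemma 5 (At most $d$ steps per batch).**

*(i) Under $\mathbb Q$, given $\mathcal H_t$, the secrets of index greater than $dN(t)$ are independent and have their prior laws.*

*(ii) If the block is hidden, assume that $dN(t)\le R$ for all $t\le H$ on every path. Then $\delta:=\mathrm{TV}(\mathbb P,\mathbb Q)$ satisfies*
$$\delta^2\le\frac{K^4\gamma^2t_*}{n}+KH\Big(\frac Kn\Big)^{d+1}\log\frac{4K}{\eta}.\tag{7}$$

*Proof.* Every round $t'$ recorded in $\mathcal H_t$ has $p(t')\le dN(t)$. The $\mathbb Q$-likelihood of any value of $\mathcal H_t$ therefore depends only on the secrets of index at most $dN(t)$. Bayes' rule gives (i).

For (ii), equations (1) and (3) and Lemma 4 show that the two conditional laws of $Y_t$ agree unless one of the following events occurs:

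- **(a)** $B_j\subseteq S_t$ for some $j>p(t)$.
- **(b)** The block is hidden and $S_t$ contains at least $d+1$ block secrets.

By (i), event (b) has $\mathbb Q$-probability at most $\binom K{d+1}n^{-d-1}\le(K/n)^{d+1}$.

If $t>t_*$ and $j>p(t)$, all $d+1$ indices $j-d,\dots,j$ exceed $dN(t)$. So for $t>t_*$, event (a) has $\mathbb Q$-probability at most $K(K/n)^{d+1}$. For $t\le t_*$, it has $\mathbb Q$-probability at most $K^2/n$.

Every outcome has probability at least $\eta/(4K)$ under both laws. The KL divergence between them is therefore always at most $\log(4K/\eta)$.

When (b) fails, a sharper bound holds. The prefix click probabilities under $\nu_s$ exceed those under $\nu_s^{(p(t))}$ by amounts in $[0,K\eta\gamma]$. Each of the $K+1$ outcome probabilities thus changes by at most $K\eta\gamma$. Bounding KL by $\chi^2$ and using $\eta\le1/(4K^2)$ gives
$$\mathrm{KL}\le(K+1)(K\eta\gamma)^2\,\frac{4K}{\eta}\le2K^2\gamma^2.$$

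Use the sharper bound when $t\le t_*$ and only (a) occurs, and the general bound otherwise. The chain rule gives
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le\frac{2K^4\gamma^2t_*}{n}+2KH\Big(\frac Kn\Big)^{d+1}\log\frac{4K}{\eta}.$$
Pinsker's inequality proves (7). □

Consider the hidden block under the assumption of (ii). Each $S_t$ with $t\le H$ has more than $d$ block secrets with $\mathbb P$-probability at most $K/n+\delta$. Since regret is nonnegative in every round, (6) gives
$$\max_s\mathbb E_{\nu_s}[\mathrm{Reg}(T)]\ge\kappa H\,(1-\delta-K/n).\tag{8}$$

### A.4 PROOF OF THEOREM 1: FIXED LIST LENGTH

*Upper bound.* Run BC-LG with lookahead $b$, $M_1=\lceil K/b\rceil\le M-1$ and $M_2=0$. By Lemma 1, on $\mathcal E$ it displays $G_K$ after exploration. Each round has regret at most one, so the expected regret is at most $\min\{T,\,KL^bh_\Delta+1\}$.

*Lower bound.* Use $d=b-1$, $R=K$, $\varepsilon=\gamma=1$ and $t_*=0$. There is no block, and
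$$\Delta_0=\frac{2^{-b}}{2(b+1)K^2}\ge\Delta.$$
Take $H=\min\{T,\lfloor c'L^b\rfloor\}$, with $c'>0$ depending only on $K$. For small $c'$ and large $L$, we have $K/n\le1/4$, and (7) gives $\delta\le1/4$.

The definition of $b$ implies $dN(t)\le d(M-1)<K$. Lemma 5(i) then gives $\mathbb Q(s_K\in S_t)\le K/n$. Hence $\mathbb P(S_t\ne G_K)\ge1/2$ for every $t\le H$. By (5), some $\nu_s$ has expected regret at least $\Delta_0H/2$. □

### A.5 PROOF OF THEOREM 2: LONG LISTS

*Upper bound.* Fix an integer $r>\max\{1,3/\alpha\}$. Run BC-LG with $b=d$, $M_2=\lceil3K/r\rceil$ and $M_1=M-1-M_2$. Because $L^{\tau-d}\ge K^8$, the number of exploration rounds is at most
$$2ML^dh_\Delta=\mathcal O(K^7L^d\log L)=o(T).$$
By Lemma 1, on $\mathcal E$ the first phase reaches $G_j$ with $j=\min\{K,dM_1\}$. This index satisfies
$$1-j/K\le(1-d\alpha)_++3d/r+o(1).$$
Lemma 2 therefore gives, uniformly over populations with gap at least $\Delta$,
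$$\frac{\mathbb E[\mathrm{Reg}(T)]}{T}\le e^{-1+1/r}\Big((1-d\alpha)_++\frac{3d}{r}\Big)+o(1).$$
Letting $r\to\infty$ proves the upper bound. For fixed $r$, the running time is polynomial in $L$.

*Lower bound.* If $d\alpha\ge1$, the claim follows from $\mathfrak R\ge0$, which Lemma 3 gives with $R=K$ and $\varepsilon=\gamma=1$.

Otherwise, fix $\varepsilon\in(0,1)$ and use the hidden block with $R=d(M-1)$, $\gamma=1$, $t_*=0$ and $H=T$. Then $dN(t)\le R$ on every path, and $k/K\to1-d\alpha$. The gap bound $\Delta_0$ is of order $K^{-2}$, so it exceeds $K^{-3}$ for large $K$.

Since $n\ge L/(2K)$ and $L^{d+1-\tau}\ge K^{2d+4}$, inequality (7) gives
$$\delta^2=\mathcal O\big(L^{\tau-d-1}K^{2d+3}\log K\big)=o(1).$$
Also $K/n\to0$. By (6) and (8),
$$\liminf\frac{\mathfrak R}{T}\ge(1-\varepsilon)(1-d\alpha)c_d.$$
Letting $\varepsilon\to0$ completes the proof. □

*Proof of Remark 1.* Use the same populations, and answer the queries of round $m$ according to $\nu_s^{(dm)}$. The queries of round $m$ then depend only on the seed and the secrets of index at most $d(m-1)$. As in Lemma 5, the probability that any query meets (a) or (b) is at most $2KT(K/n)^{d+1}=o(1)$. Outside that event, the run coincides with the run on $\nu_s$. The output of the modified run is independent of the block secrets, so (6) applies with probability $1-o(1)$. □

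### A.6 PROOF OF THEOREM 3: POLYNOMIAL-TIME POLICIES

We use the hardness theorem of Feige (1998), in the equal-size form implied by Proposition 3.2 of Ezra et al. (2024).

> For every $0<\varepsilon<1/e$, the following problem is NP-hard. The input is an integer $k$ and $N_0$ subsets of a finite universe, each containing exactly a $1/k$ fraction of it. One must distinguish YES instances, in which some $k$ sets cover the universe, from NO instances, in which any $k$ sets cover at most a $1-1/e+\varepsilon$ fraction.

Write $v=(1-d\alpha)/e$. We may assume $\zeta<v$. Fix a small rational $\varepsilon$. Instances with bounded $k$ can be solved by enumeration, so we may also assume that $k$ is large.

*Construction.* Set $K=\lceil k/(1-d\alpha)\rceil$ and $R=K-k$. Then $R\ge d\alpha K\ge d(M-1)$. Set $n=(KN_0)^{C'}$ and $L=KN_0n$, for a large integer constant $C'$.

Each block pool consists of $n$ copies of each input set. A block user is a uniform element of the universe and likes all copies of the sets containing it. This block is public and satisfies (B1).

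Use $\gamma=1$, $t_*=0$ and $H=T$. For large $C'$ we have $L\ge K^{C_\tau}$. Since $\tau<d+1$, inequality (7) also gives $\delta=o(1)$ as $k\to\infty$.

*Simulation.* Draw $s_1,\dots,s_R$ uniformly from their pools, and generate the policy's lists under $\mathbb Q$. Only feedback from non-final batches is needed. Those batches have $p(t)\le d(M-1)\le R$, so the simulation never uses a block secret. Accept if some displayed list satisfies
$$\Phi(S_t)>\frac RK+\frac kK\Big(1-\frac1e+\varepsilon\Big).$$
The function $\Phi$ is computable from the input. The feedback probabilities are explicit rationals and can be sampled with negligible error. The whole procedure takes polynomial time.

*NO instances.* By (4), the procedure never accepts.

*YES instances.* The $k$ covering sets must be disjoint. For the analysis, let $s_{R+j}$ be uniform among the $n$ copies of the $j$-th covering set in $V_{R+j}$. The first $j$ block secrets then have value $j/k$, so (B2) holds. By Lemma 3, $\Phi(G_K)=1$, and the gap is at least $K^{-3}$ for large $k$.

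By (5), a run on $\nu_s$ that does not accept has regret at least $(1-\varepsilon)(k/K)(1/e-\varepsilon)$ in every round. For small $\varepsilon$ and large $k$, this is at least $v-\zeta/2$. Regret is nonnegative on all other runs, so the assumed guarantee implies
$$\mathbb P(\text{no acceptance})\le\frac{v-\zeta}{v-\zeta/2}\le1-\frac\zeta2.$$
Thus $\mathbb Q(\text{acceptance})\ge\zeta/2-o(1)$. Repeating the simulation a constant number of times gives an $\mathsf{RP}$ algorithm for an NP-hard problem. □

### A.7 PROOF OF THEOREM 4: UNKNOWN GAP

Write $\Delta=\Delta(\nu)$, and let $\bar h$ be the smallest power of $a$ that is at least $h_\Delta$. Then $\bar h\le10a\beta/\Delta^2$. On $\mathcal E$, Lemma 1 shows that every added item is the next greedy item, and that every step with $h=\bar h$ succeeds.

BC-AG thus spends at most $KL\bar h$ rounds on successful steps and $2L\bar h$ on failed steps. The static variant finishes exploring by the end of its phase with $h=\bar h$, after at most $2KL\bar h$ rounds. In both cases,
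$$\mathbb E[\mathrm{Reg}(T)]\le2KL\bar h+1\le21aK\beta L/\Delta^2.$$

On every path, BC-AG has at most $K$ successful steps, at most $\lceil\log_aT\rceil$ completed failed steps, and one further batch. The static variant reaches the horizon within $\lceil\log_aT\rceil+1$ phases of $K$ batches each. □

### A.8 PROOF OF THEOREM 5: STATIC VERSUS ADAPTIVE GRIDS

Throughout, $C$ is sufficiently large in terms of $\tau$. The upper bounds follow from Theorem 4 with $a=\lfloor\sqrt\Lambda\rfloor$, because $\sqrt\Lambda\ge21K\beta$.

For the lower bounds, use the hidden block with $d=1$, $R=\lfloor K/2\rfloor$ and $\varepsilon=1/2$. Then $k\ge2$, $u_k=0$ and $q^k\ge1/4$. Therefore
$$\kappa\ge\frac1{16},\qquad\Delta_0=\frac{\gamma}{48K^2}.$$

Let $x_i=L\Lambda^{2i}$, and let $J$ be the largest integer with $x_J\le\min\{T,L^{3/2}\}$. Then $J\ge1$ and $J=\Theta(\log T/\log\Lambda)$. For $0\le i<J$, call the open interval $(x_i,x_{i+1})$ a *window*, and associate with it
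$$t_*=x_i,\qquad H=x_{i+1},\qquad\gamma^2=\frac{n}{100K^4x_i}\le1.$$
The first term of (7) equals $1/100$. The second is at most $4K^5L^{-1/2}\log(48K^3)\le1/200$. Hence $\delta\le1/8$ whenever Lemma 5(ii) applies. We also have $K/n\le1/8$.

On each population associated with this window, a $\Lambda$-competitive policy satisfies
$$\mathbb E[\mathrm{Reg}(T)]\le\frac{\Lambda L}{\Delta_0^2}\le460800\,K^9\Lambda x_i<\frac{x_{i+1}}{64}.\tag{9}$$

*Static grids.* Suppose a window contains at most $R$ endpoints. Then $N(t)\le R$ for all $t\le H$, and (8) gives regret at least $3x_{i+1}/64$. This contradicts (9). Every window therefore contains more than $K/2$ endpoints, so $M\ge JK/2$.

*Adaptive grids.* If $M-1\le R$, the same contradiction holds in the first window. Thus $M>K/2$.

Now suppose $M\le J/2$. Run the policy on $\nu_s^{(0)}$, which depends on neither $s$ nor $\gamma$. The $J$ windows are disjoint, so for some $i$ the event
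$$F:=\{\text{no endpoint lies in }(x_i,x_{i+1})\}$$
has probability at least $1/2$.

The first endpoint after $x_i$ is chosen at a time no later than $x_i$. Thus $F$ is determined by the seed and $Y_1,\dots,Y_{x_i}$. On $F$, the same variables determine every list through round $x_{i+1}$.

Apply Lemma 5 with this window's $\gamma$, but with $t_*=H=x_i$. Its assumption holds because $N(t)=0$ for $t\le x_i$. Under $\mathbb Q$, the policy runs on $\nu_s^{(0)}$ independently of the secrets. For each $t\le x_{i+1}$, it follows that
$$\mathbb P\big(F\text{ holds and }S_t\text{ has at most one block secret}\big)\ge\frac12-\frac Kn-\delta\ge\frac14.$$
By (6), some $\nu_s$ has expected regret at least $x_{i+1}/64$, again contradicting (9). Therefore
$$M>\frac{\max\{K,J\}}{2}=\Omega\Big(K+\frac{\log T}{\log\Lambda}\Big).\qquad\square$$
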